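# The value of late covariate adjustment in group sequential trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid trial is monitored without its baseline covariates and adjusts for them once it has stopped. We ask how few participants such a trial can enroll on average. For two simple hypotheses, under an integrability condition, we find the minimum to first order as the error probabilities vanish at comparable logarithmic rates, and we give a design that attains it. In the Gaussian ANCOVA model with known nuisance parameters, equal error probabilities $\alpha$ and continuous monitoring, we find the minimum under the two hypotheses up to $o(1)$ as $\alpha\to0$. The answer changes when the covariates explain a fraction $R^2=1/2$ of the outcome variance. Below this threshold, the saving over Wald's unadjusted test tends to zero like an explicit power of $\alpha$. Above it, the minimum is $R^2$ times the fixed-sample ANCOVA size, plus an explicit constant.

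## 1 Introduction

Interim monitoring and covariate adjustment both make randomized trials smaller. When the two error probabilities are small and equal, a sequential test needs on average about a quarter of the participants of a fixed-sample test, under either hypothesis. Adjusting for covariates that explain a fraction $R^2$ of the outcome variance multiplies the sample size by $1-R^2$. If the covariates are available at every analysis, the two savings multiply.

**Hybrid design.** Bannick, Heltshe and Simon (2022) consider trials in which the covariates arrive late. The interim looks use analysis of variance (ANOVA), and analysis of covariance (ANCOVA) is carried out after the trial ends. They show how to keep tests and confidence intervals valid in this design. We ask what the design can achieve. How much of each saving survives if the stopping rule and the final test are chosen as well as possible?

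The two extreme cases are classical. If all data are monitored, the sequential probability ratio test is optimal under both hypotheses (Wald and Wolfowitz, 1948), and Hoeffding (1960) and Lorden (1976) treat other distributions. If nothing is monitored, the answer is governed by the exponent of Chernoff (1952).

The closest work between these extremes concerns delayed responses. Anderson (1964) studies a fixed number of pending observations, and Hampson and Jennison (2013) compute optimal group sequential designs numerically. Whitehead (1992) and Hall and Liu (2002) treat inference when data arrive after a given rule has stopped. Van Lancker, Betz and Rosenblum (2022) and Tsiatis and Davidian (2025) construct efficient monitoring statistics from the data available at each look. In a hybrid trial, part of every observation is pending, so the stopping rule also determines how much unseen information there will be. We know of no earlier formula for the optimum in this setting.

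Theorem 1 gives such a formula, to first order, for two simple hypotheses and small error probabilities. In the Gaussian model with known nuisance parameters and equal errors, it shows that late adjustment reduces the expected sample size under either hypothesis, to first order, exactly when $R^2>1/2$. Theorems 2 and 3 sharpen this to expansions with vanishing remainder under continuous monitoring. Asymptotically, they determine the optimum to within one participant.

## 2 Preliminaries

This section sets out the designs and the models. The new results are in Section 3, and all proofs are in the appendices.

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution and density functions, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\mathrm{KL}$ for Kullback–Leibler divergence. For error probabilities $\alpha,\beta\in(0,1/2)$, put $a=\log(1/\alpha)$ and $b=\log(1/\beta)$. The *small-error regime* is $\alpha,\beta\to0$ with $a/b$ converging to a limit in $(0,\infty)$. We write $f\sim g$ when $f/g\to1$.

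### 2.1 Review of sequential designs

Each participant has an outcome $Y$, an assignment $A$ and covariates $\mathbf X$. We call $M=(Y,A)$ the monitored data.

**Assumption 1 (Two Hypotheses).** The pairs $(M_i,\mathbf X_i)$ are i.i.d. The null law $P_0$ and the alternative law $P_1$ are distinct, and have positive densities $p_0,p_1$ with respect to a product $dm\,d\mathbf x$ of $\sigma$-finite measures. Their marginal laws for $M$ are $P_0^M$ and $P_1^M$.

**Definition 1 (Hybrid Design).** A hybrid design consists of a sample size $N$, finite almost surely under $P_0$ and $P_1$, and a decision to reject or accept the null. The event $\{N=n\}$ is determined by $M_1,\dots,M_n$ and an independent randomizer. On that event, the decision may also use $\mathbf X_1,\dots,\mathbf X_n$.

The design has *errors* $(\alpha,\beta)$ if $P_0(\text{reject})\le\alpha$ and $P_1(\text{accept})\le\beta$. It is *binding* if $N$ is bounded by a constant $n_{\max}$ and the decision uses the covariates only when $N=n_{\max}$.

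The procedure of Bannick et al. is binding, since an interim ANOVA crossing settles the test. Definition 1 also lets the adjusted analysis make the decision after an early stop.

### 2.2 Review of covariate adjustment

**Assumption 2 (Gaussian ANCOVA Model).** The outcome is
$$Y=\theta+\Delta A+\boldsymbol\gamma^T\mathbf X+\epsilon,$$
where $A=\pm1$ with equal probability, $\mathbf X\sim N(\mathbf 0,\mathbf I)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. The parameters $\theta$, $\boldsymbol\gamma\ne\mathbf 0$ and $\sigma>0$ are known. The laws $P_0$ and $P_1$ correspond to $\Delta=0$ and $\Delta=\delta>0$.

Define
$$\tilde\sigma^2=\sigma^2+|\boldsymbol\gamma|^2,\qquad \rho=\frac{\sigma}{\tilde\sigma},\qquad R=\sqrt{1-\rho^2},\qquad \kappa=\frac{R^2}{\rho^2},\qquad \eta=\frac{\delta^2}{\tilde\sigma^2}.$$
In this model the ANOVA and ANCOVA estimators are
$$\hat\Delta_n=\frac1n\sum_{i\le n}A_i(Y_i-\theta),\qquad \hat\Delta^C_n=\frac1n\sum_{i\le n}A_i(Y_i-\theta-\boldsymbol\gamma^T\mathbf X_i).$$
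They have exactly the joint law that Bannick et al. derive as the limit for least squares estimators. Up to rounding, the fixed-sample ANCOVA test needs
$$n_F=(z_\alpha+z_\beta)^2\sigma^2/\delta^2$$
participants.

**Lemma 1 (Monitored and Withheld Evidence).** Under Assumption 2, the log likelihood ratios of $P_1$ to $P_0$ for the monitored data and for all data are
$$S_n=n\delta(\hat\Delta_n-\delta/2)/\tilde\sigma^2,\qquad S_n+S'_n=n\delta(\hat\Delta^C_n-\delta/2)/\sigma^2 .$$
The sequence $(S'_n)$ is independent of the monitored data. The two sequences are distributed as the values at $t=n\eta$ of independent Brownian motions $S(t)$ and $S'(t)$ with variance rates $1$ and $\kappa$. The drifts are $1/2$ and $\kappa/2$ under $P_1$, and their negatives under $P_0$.

## 3 Optimal Hybrid Designs

We proceed in three parts. Section 3.1 solves the general problem to first order. Section 3.2 evaluates the solution for ANOVA and ANCOVA. Section 3.3 gives the finer expansions.

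### 3.1 The smallest expected sample size

The law of $N$ depends only on the law $Q$ of the monitored data, which need not agree with either hypothesis. If $Q$ has a positive density $q$, put
$$g_s(m)=\int p_0(m,\mathbf x)^s\,p_1(m,\mathbf x)^{1-s}\,d\mathbf x,\qquad C_Q(s)=\mathbb E_Q\log\frac{q(M)}{g_s(M)}.$$
We call $Q$ *regular* if $\log(q/g_s)$ is $Q$-integrable for all $s$ in an open interval containing $[0,1]$. Then $C_Q$ is concave. By the Jensen and Hölder inequalities, it is positive on $(0,1)$.

**Procedure 1 (Mixture Design).** Choose countably many laws $Q_j$ for $M$, including $P_0^M$ and $P_1^M$, with positive densities $q_j$. Choose weights $w_j>0$ that sum to one.

1. After $n$ participants, compute
$$G_n=\int\min\Big\{\frac1\alpha\prod_{i\le n}p_0(M_i,\mathbf x_i),\ \frac1\beta\prod_{i\le n}p_1(M_i,\mathbf x_i)\Big\}\,d\mathbf x_1\cdots d\mathbf x_n .$$
2. Stop as soon as $G_n\le\sum_jw_j\prod_{i\le n}q_j(M_i)$.
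3. Collect the covariates. Reject if $\prod_{i\le N}(p_1/p_0)(M_i,\mathbf X_i)\ge\beta/\alpha$.

The comparison with a third law follows Lorden (1976), and the mixing follows Robbins (1970).

**Theorem 1 (Minimal Expected Sample Size).** Suppose Assumption 1 holds and $Q$ is regular. Define
$$n_Q=\inf_{0<s<1}\frac{s\,a+(1-s)\,b}{C_Q(s)}. \tag{1}$$

(i) In the small-error regime, $\mathbb E_QN\ge(1-o(1))\,n_Q$, uniformly over hybrid designs with errors $(\alpha,\beta)$.

(ii) Procedure 1 has errors $(\alpha,\beta)$. If the $Q_j$ and $w_j$ are held fixed and $\inf_j\mathrm{KL}(Q\|Q_j)=0$, then $\mathbb E_QN\sim n_Q$ in the small-error regime.

In $C_Q$, the withheld data are integrated inside the logarithm and the monitored data outside it. For $Q=P_1^M$ and $\alpha=\beta$, formula (1) gives $a/\mathrm{KL}(P_1\|P_0)$ when nothing is withheld. It gives $a$ divided by the Chernoff information when everything is withheld.

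The formula also tells us when the covariates help. Let
$$I_M=\mathrm{KL}(P_1^M\|P_0^M),\qquad I_X=\mathbb E_{P_1^M}\,\mathrm{KL}\{P_0(\cdot\mid M)\,\|\,P_1(\cdot\mid M)\}.$$
The best design that never uses the covariates has expected size asymptotic to $a/I_M$ under $P_1$.

**Corollary 1 (Threshold for Late Adjustment).** Suppose $Q=P_1^M$ is regular and $I_M>0$. Then $n_Q=a/I_M$ if $aI_X\le bI_M$, and $n_Q<a/I_M$ otherwise.

### 3.2 Monitoring by ANOVA and testing by ANCOVA

**Corollary 2 (Sample Size Formulas).** Suppose Assumption 2 holds. Let $n(\Delta)$ be the infimum of the expected sample size at effect $\Delta$ over hybrid designs with errors $(\alpha,\beta)$. In the small-error regime, a single design attains $n(\Delta)$ to first order at every fixed $\Delta$, and the following hold.

(i) At the alternative,
$$n(\delta)\sim\begin{cases}z_\alpha^2\,\tilde\sigma^2/\delta^2,& Rz_\alpha\le\rho z_\beta,\\[4pt] \Big(Rz_\beta+\sqrt{z_\alpha^2-\rho^2z_\beta^2}\Big)^2\sigma^2/\delta^2,& Rz_\alpha\ge\rho z_\beta.\end{cases}$$
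Exchanging $\alpha$ and $\beta$ gives $n(0)$.

(ii) If $\alpha=\beta$ and $d=|2\Delta/\delta-1|$, then
$$\frac{n(\Delta)}{n_F}\to\begin{cases}(1+d^2/\kappa)^{-1},& d\le\kappa,\\ \rho^{-2}(1+d)^{-2},& d\ge\kappa.\end{cases}$$

(iii) For any $K-1$ chosen effects, a group sequential design with at most $K$ stages and maximum size $(1+o(1))n_F$ attains $n(\Delta)$ to first order at all of them. If $\alpha=\beta$, two stages suffice for both hypotheses.

(iv) Among binding designs, the smallest expected sample size at $\Delta=\delta$ is asymptotic to $\min(z_\alpha^2\tilde\sigma^2/\delta^2,\ n_F)$.

The second line of (ii) is what ANOVA alone achieves. Late adjustment therefore helps, to first order, exactly when $d<\kappa$. Both hypotheses have $d=1$, which gives the threshold $R^2=1/2$.

Lemma 1 suggests why. Suppose the null is true, but the monitored data have imitated the alternative up to time $t$, so that $S(t)\approx t/2$. The withheld evidence is then about $-\kappa t/2$. It typically overturns the mistake only if $\kappa>1$.

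### 3.3 The optimum to within one participant

Throughout this subsection, Assumption 2 holds and $\alpha=\beta$. Let $\bar{\mathbb E}$ denote expectation under $(P_0+P_1)/2$. If we stop with monitored evidence $x$, and the withheld evidence has variance $v$, then the conditional probability that the likelihood ratio decision will be wrong is
$$r(x,v)=\frac{1}{1+e^{x}}\,\Phi\Big(\frac{x-v/2}{\sqrt v}\Big)+\frac{1}{1+e^{-x}}\,\Phi\Big(\frac{-x-v/2}{\sqrt v}\Big).$$
At $v=0$ this is $r_0(x)=1/(1+e^{|x|})$.

Call a possibly randomized stopping time $\tau$ of $S(t)$ *feasible* if it has finite mean and $\bar{\mathbb E}\,r(S(\tau),\kappa\tau)\le\alpha$. The optimum under continuous monitoring is
$$n^*=\eta^{-1}\inf\{\bar{\mathbb E}\tau:\tau\text{ feasible}\}.$$

**Lemma 2 (Continuous Monitoring).** The infimum of $\bar{\mathbb E}N$ over hybrid designs with errors $(\alpha,\alpha)$ lies in $[n^*,n^*+1]$.

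Our benchmark is Wald's unadjusted test, which stops when $|S(t)|$ reaches $h=\log\{(1-\alpha)/\alpha\}$. With $H(x)=2x\tanh(x/2)$, its expected sample size is $n_W=H(h)/\eta$. Define
$$\lambda=4h+4\sinh h,\qquad \omega=\alpha+H(h)/\lambda .$$
These constants depend only on $\alpha$, and $\omega<1/2$.

**Theorem 2 (Below the Threshold).** Let $R^2<1/2$ and $\zeta=1/(2R\rho)-1$, which is positive. For every $\alpha\in(0,1/2)$,
$$0\le\eta\,(n_W-n^*)\le\lambda\omega\Big(\frac{\omega}{1-\omega}\Big)^{\zeta}. \tag{2}$$
The exponent is sharp: for fixed $R$, $\eta\,(n_W-n^*)=\alpha^{\zeta+o(1)}$ as $\alpha\to0$.

Thus the number of participants saved tends to zero while the size of the trial tends to infinity. The bound also applies at a fixed level. As $R\to0$, the relative saving is $O(e^{-c/R})$ for some $c=c(\alpha)>0$. Adjusting at every look would save the fraction $R^2$.

At and above the threshold, the following rule is nearly optimal.

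**Procedure 2 (Predicted Error Design).** Stop at
$$\tau^*=\inf\{t:\ r(S(t),\kappa t)\le\alpha\}.$$
Reject if $S(\tau^*)+S'(\tau^*)>0$, that is, if the ANCOVA estimate exceeds $\delta/2$.

By continuity and symmetry, both error probabilities equal $\alpha$. Since $r(x,v)\le r(0,v)=\Phi(-\sqrt v/2)$, the sample size $\tau^*/\eta$ never exceeds $n_F/R^2$.

**Theorem 3 (At and Above the Threshold).** Let $\alpha\to0$ with $\delta$ and $\tilde\sigma$ fixed, and let $Z$ be standard normal.

(i) If $R$ is such that $(2R^2-1)z_\alpha\to u\in\mathbb R$, then
$$n^*=n_W-\frac{2\tilde\sigma^2}{\delta^2}\,\mathbb E\{-\log\Phi(Z-u)\}+o(1).$$
In particular, the saving at $R^2=1/2$ tends to $2\tilde\sigma^2/\delta^2$.

(ii) If $R^2>1/2$ is fixed, then
$$n^*=R^2n_F+\frac{\sigma^2}{\delta^2}\Big\{8R^2\log\frac{2R^2}{2R^2-1}-4\rho^2\Big\}+o(1).$$

In both cases, Procedure 2 has expected sample size $n^*+o(1)$ under each hypothesis.

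In large trials, Procedure 2 needs neither normality nor known regression coefficients.

**Corollary 3 (Least Squares Version).** In Assumption 2, require of $(\mathbf X,\epsilon)$ only that it is independent of $A$, has mean zero and finite second moments, and satisfies $\mathbb E[\mathbf X\epsilon]=\mathbf 0$, $\mathrm{Var}(\mathbf X)=\mathbf I$ and $\mathrm{Var}(\epsilon)=\sigma^2$. Run Procedure 2 with the least squares ANOVA and ANCOVA estimators and the true $\tilde\sigma$ and $\rho$, looking after every participant from $n\ge1/\delta$ on. As $\delta\to0$ with $\alpha$ fixed, both error probabilities tend to $\alpha$, and $\eta\,\mathbb EN\to\bar{\mathbb E}\tau^*$ under each hypothesis.

## 4 Results

Table 1 evaluates the first-order formulas for equal errors. Its last two rows use $\rho=0.5$ and $\rho=0.25$, the values simulated by Bannick et al.

**Table 1.** Limit as $\alpha=\beta\to0$ of the smallest expected sample size at $\Delta=\delta$, relative to Wald's unadjusted test.

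| $R^2$ | Fixed-sample ANCOVA | Binding hybrid | Optimal hybrid | ANCOVA at every look |
|---|---|---|---|---|
| 0.25 | 3 | 1 | 1 | 0.75 |
| 0.5 | 2 | 1 | 1 | 0.5 |
| 0.6 | 1.6 | 1 | 0.96 | 0.4 |
| 0.75 | 1 | 1 | 0.75 | 0.25 |
| 0.9375 | 0.25 | 0.25 | 0.234 | 0.0625 |

In this limit, a binding design obtains the saving from monitoring or the saving from adjustment, whichever is larger. Above the threshold, the optimal hybrid design improves on both. Its advantage is greatest at $R^2=3/4$, where it enrolls a quarter fewer participants. It still needs $4R^2$ times as many as a trial that adjusts at every look.

These limits should not be used as sample size formulas at conventional levels. For example, at $\alpha=0.025$ and $R^2=3/4$, the terms displayed in Theorem 3(ii) sum to $17.1\,\sigma^2/\delta^2$, whereas $n_F=15.4\,\sigma^2/\delta^2$. The remainder is not yet negligible there.

## 5 Conclusions

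In the Gaussian model with small and equal errors, late adjustment can deliver the full ANCOVA reduction in the maximum sample size. It reduces the expected sample size under the two hypotheses, to first order, only if the covariates explain more than half of the variance. With moderately prognostic covariates, a substantial reduction therefore requires making them available at the interim looks. With strongly prognostic covariates that must arrive late, the interim ANOVA should decide when to stop, and the final ANCOVA should decide what to conclude.

Our optimality results concern two simple hypotheses. We have not treated two-sided alternatives, or the cost of unknown nuisance parameters at a fixed effect size. The designs also need a planning value of $\rho$, because the monitored data carry no information about it.

## Appendix A. Review Material: Gaussian Likelihoods

**Proof of Lemma 1.** The two likelihood ratios follow from the normal laws of $Y$ given $A$ and of $Y$ given $(A,\mathbf X)$. Also,
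$$\mathbf X\mid M\sim N\big(\boldsymbol\gamma(Y-\theta-\Delta A)/\tilde\sigma^2,\ \mathbf I-\boldsymbol\gamma\boldsymbol\gamma^T/\tilde\sigma^2\big).$$
The squared Mahalanobis distance between these laws at $\Delta=0$ and $\Delta=\delta$ is $\delta^2|\boldsymbol\gamma|^2/(\tilde\sigma^4\rho^2)=\kappa\eta$. Given $M$, an increment of $S'_n$ is therefore $N(\pm\kappa\eta/2,\kappa\eta)$, whatever the value of $M$. An increment of $S_n$ is $N(\pm\eta/2,\eta)$. ∎

**Lemma A.1 (Properties of the Predicted Error).**

(i) We have $r(x,v)=r_0(x)\{1-\Gamma(x,v)\}$, where $\Gamma(x,v)=\mathbb E(1-e^{|x|+\ell})_+$ and $\ell\sim N(-v/2,v)$. The function $r$ is continuous, even in $x$ and nonincreasing in $v$.

(ii) For $x,v>0$, we have $-r\le\partial_xr<0$. Hence $r$ decreases in $|x|$, and $\log r$ is 1-Lipschitz in $x$.

(iii) If $\bar{\mathbb E}\tau<\infty$, then $\bar{\mathbb E}\tau=\bar{\mathbb E}H(S(\tau))$.

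*Proof.* For $x\ge0$, the null has posterior probability $r_0(x)$. The Bayes error after observing a further log likelihood ratio $\ell$ is $r_0(x)\,\mathbb E_0\min(1,e^{x+\ell})$. It cannot increase with more information. This gives (i).

For (ii), the terms containing $\phi$ cancel on differentiation, leaving
$$\partial_xr=-r_0(1-r_0)\Big\{\Phi\Big(\frac{x-v/2}{\sqrt v}\Big)-\Phi\Big(\frac{-x-v/2}{\sqrt v}\Big)\Big\}.$$

For (iii), Wald's identity gives $\bar{\mathbb E}\tau=\mathbb E_1S(\tau)-\mathbb E_0S(\tau)$. On the data monitored up to $\tau$, the density of $P_1-P_0$ with respect to $(P_0+P_1)/2$ is $2\tanh(S(\tau)/2)$. ∎

**Proof of Lemma 2.** The monitored data are equivalent to $(S_n)$ together with the assignments. The assignments are independent of $(S_n)$ and their law does not involve $\Delta$. For any hybrid design, $\eta N$ can therefore be realized as a randomized stopping time of $S(t)$. Its average error is at least the Bayes error $\bar{\mathbb E}\,r(S_N,\kappa\eta N)$. So $\eta N$ is feasible whenever its mean is finite, which gives the lower bound.

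Conversely, let $\tau$ be feasible. Toss a fair coin to decide whether to apply it to $S$ or to $-S$, and make the decision by the sign of $S(\tau)+S'(\tau)$. This preserves $\bar{\mathbb E}\tau$ and the average error, and makes the two errors equal. To run the rule on trial data, interpolate $S_n$ and $S'_n$ by independent Brownian bridges, whose laws do not involve $\Delta$. This uses $\lceil\tau/\eta\rceil$ participants. ∎

## Appendix B. The Hybrid Design

### B.1 The smallest expected sample size

**Proof of Theorem 1(i).** We use exponential tilting, as in Chernoff (1952) and Shannon, Gallager and Berlekamp (1967). We tilt only the withheld data, so that the law of $N$ is unchanged.

Fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)n_Q\rfloor$. Since $n_Q$ is monotone and homogeneous in $(a,b)$, the ratios $a/n$ and $b/n$ have limits $a_0,b_0\in(0,\infty)$. By (1),
$$\psi(s):=sa_0+(1-s)b_0-C_Q(s)\ge\varepsilon\min(a_0,b_0)>0\quad\text{on }[0,1].$$
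Let $s$ minimize $\psi$ on $[0,1]$. Let $\tilde Q$ be the law of $(M,\mathbf X)$ with density $q\,p_0^sp_1^{1-s}/g_s$. Its marginal law for $M$ is $Q$.

Put $\ell=\log(p_0/p_1)$. For small $e>0$, Jensen's inequality gives
$$e\,\mathbb E_{\tilde Q}(|\ell|\mid M)\le\log\{(g_{s+e}+g_{s-e})/g_s\}.$$
The right side is integrable by regularity, so $\ell$ is $\tilde Q$-integrable. Convexity of $s\mapsto\log g_s$ lets us differentiate under the expectation, and $\mathbb E_{\tilde Q}\ell=-C_Q'(s)$. Hence $\Lambda=a-b+\sum_{i\le n}\ell_i$ satisfies $\Lambda/n\to\psi'(s)$ in $\tilde Q$-probability.

Let $W$ be the ratio of $\min(e^a\prod p_0,\ e^b\prod p_1)$ to the density of $n$ observations from $\tilde Q$. Then
$$\log W=sa+(1-s)b-\sum_{i\le n}\log\frac{q(M_i)}{g_s(M_i)}+\min\{(1-s)\Lambda,\,-s\Lambda\}.$$
We have $\psi'(s)=0$ if $0<s<1$, $\psi'(s)\le0$ if $s=1$, and $\psi'(s)\ge0$ if $s=0$. In each case the last term is $o_P(n)$. Thus $n^{-1}\log W\to\psi(s)>0$ in probability.

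On $\{N\le n\}$, the decision depends only on the first $n$ observations and the randomizer. Therefore
$$2\ge\frac{P_0(N\le n,\text{ reject})}{\alpha}+\frac{P_1(N\le n,\text{ accept})}{\beta}\ge\mathbb E_{\tilde Q}[W;\,N\le n].$$
It follows that
$$Q(N\le n)=\tilde Q(N\le n)\le 2/n+\tilde Q(W<n)\to0,$$
uniformly over designs. So $\mathbb E_QN\ge(1-o(1))n$. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 1(ii).** For every $s\in[0,1]$,
$$G_n\le e^{sa+(1-s)b}\prod_{i\le n}g_s(M_i). \tag{3}$$
Under $Q_j$, the product $\prod_{i\le n}(g_{1/2}/q_j)(M_i)$ has mean $(\int\sqrt{p_0p_1})^n$, which tends to zero. So the procedure stops almost surely under each $Q_j$, and in particular under both hypotheses.

The decision rule gives
$$\frac{P_0(\text{reject})}{\alpha}+\frac{P_1(\text{accept})}{\beta}=\sum_n\int_{\{N=n\}}G_n\,dm_1\cdots dm_n\le\sum_jw_j\,Q_j(N<\infty)=1 .$$
This proves the error bounds. The same inequality holds if the stopping condition is checked only at selected sample sizes.

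Fix $s\in(0,1)$ and $j$ such that $c=C_Q(s)-\mathrm{KL}(Q\|Q_j)>0$. By (3), the stopping condition holds whenever
$$\sum_{i\le n}\log\frac{q_j(M_i)}{g_s(M_i)}\ge sa+(1-s)b+\log\frac1{w_j}. \tag{4}$$
Under $Q$, the left side is a random walk with integrable increments of mean $c$. The mean passage time of such a walk over a level $y$ is asymptotic to $y/c$ (Gut, 2009, Chapter 3). Hence $\mathbb E_QN\le(1+o(1))\{sa+(1-s)b\}/c$. Choose $s$ nearly optimal for the limiting ratio $a/b$, and then $j$ with $\mathrm{KL}(Q\|Q_j)$ small. Part (i) gives the matching lower bound. ∎

**Proof of Corollary 1.** Factoring the densities into marginal and conditional parts gives $C_Q(1)=I_M$ and $C_Q'(1)=I_M-I_X$. The concave function
$$s\mapsto aC_Q(s)-I_M\{sa+(1-s)b\}$$
vanishes at $s=1$, with derivative $bI_M-aI_X$ there. It is positive somewhere on $(0,1)$ exactly when this derivative is negative. Finally, letting $s\uparrow1$ in (1) shows that $n_Q\le a/I_M$ in all cases. ∎

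### B.2 Sample size formulas

**Proof of Corollary 2.** Let $Q$ be the law of $M$ at $\Delta=y\delta$. It is regular because $\log(q/g_s)$ is affine in $Y$ for each $A$ and every real $s$. Taking the $Q_j$ to correspond to rational $y$ gives one design that satisfies Theorem 1(ii) at every effect. The calculation in the proof of Lemma 1 yields
$$C_Q(s)=\frac{\delta^2}{2\sigma^2}\Big[\rho^2\{sy^2+(1-s)(1-y)^2\}+R^2s(1-s)\Big]. \tag{5}$$
We also use $2a\sim z_\alpha^2$ and $2b\sim z_\beta^2$.

(i) At $y=1$, we must minimize
$$\frac{sz_\alpha^2+(1-s)z_\beta^2}{s(1-R^2s)}=\frac{R^2z_\beta^2}{R^2s}+\frac{z_\alpha^2-\rho^2z_\beta^2}{1-R^2s}.$$
If $Rz_\alpha\le\rho z_\beta$, this is decreasing on $(0,1]$ and its minimum is $z_\alpha^2/\rho^2$. Otherwise put $k=Rz_\beta+(z_\alpha^2-\rho^2z_\beta^2)^{1/2}$. The Cauchy–Schwarz inequality gives the lower bound $k^2$, which is attained at $s=z_\beta/(Rk)<1$. The case $y=0$ is symmetric.

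(ii) By symmetry, take $y=(1+d)/2$. With $s=(1+u)/2$, the bracket in (5) equals
$$\tfrac14\{1+\rho^2d^2+2\rho^2du-R^2u^2\}.$$
Its maximum over $|u|\le1$ is at $u=\min(d/\kappa,1)$. Substitution gives the result.

(iii) Run Procedure 1 with errors $(\alpha/2,\beta/2)$, including the chosen laws among the $Q_j$. Look only at the sizes $\lceil(1+\varepsilon)n_Q\rceil$ for those laws. End the trial at the latest with the fixed-sample test with errors $(\alpha/2,\beta/2)$, whose size is $(1+o(1))n_F$. The total errors are at most $(\alpha,\beta)$.

By (4) and the law of large numbers, the trial has stopped by the look assigned to $Q$ with $Q$-probability tending to one. Since $n_F=O(n_Q)$, letting $\varepsilon\to0$ slowly proves the claim. If $\alpha=\beta$, the two hypotheses share one look.

(iv) Let $k$ be the stated minimum and $n=\lfloor(1-\varepsilon)k\rfloor$. The Neyman–Pearson lemma gives $n_{\max}\ge n_F>n$. So $\{N\le n,\text{ reject}\}$ defines a level-$\alpha$ test based on $M_1,\dots,M_n$. Its power is at most $\Phi(\sqrt{n\eta}-z_\alpha)$, which tends to zero. Also $P_1(\text{accept})\le\beta\to0$. Hence $P_1(N\le n)\to0$, which proves the lower bound.

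For the upper bound, use the better of two designs. The first is the fixed-sample test. The second has one ANOVA test of level $\alpha/2$ at size $\lceil(1+\varepsilon)z_\alpha^2/\eta\rceil$, whose power tends to one, and a final ANCOVA test with errors $(\alpha/2,\beta)$. If that interim look would not precede the final one, the first design suffices. ∎

### B.3 Below the threshold

**Proof of Theorem 2.** Wald's rule is feasible because $r\le r_0$. So $n^*\le n_W$.

*Upper bound on the saving.* We have $H(x)=f(r_0(x))$, where $f(p)=2(1-2p)\log\{(1-p)/p\}$ is strictly convex and $f'(\alpha)=-\lambda$. The tangent inequality at $\alpha$ gives
$$V(x):=\alpha+\{H(h)-H(x)\}/\lambda\le r_0(x),$$
with equality only at $|x|=h$. In particular, $V(x)\le V(0)=\omega<1/2$. For any feasible $\tau$, Lemma A.1(iii) gives
$$H(h)-\bar{\mathbb E}\tau=\lambda\,\bar{\mathbb E}\{V(S(\tau))-\alpha\}\le\lambda\,\bar{\mathbb E}\{V(S(\tau))-r(S(\tau),\kappa\tau)\}. \tag{6}$$

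Let $x_1=\log\{(1-\omega)/\omega\}$, so that $r_0(x_1)=\omega$. If $|x|\ge x_1$, then $V-r\le r_0-r\le\omega\Gamma(x,v)$. If $|x|\le x_1$, then $V-r\le\omega-r(x_1,v)=\omega\Gamma(x_1,v)$. Put $x'=\max(|x|,x_1)$. Since $(1-e^y)_+\le e^{-\nu y}$ for every $\nu>0$,
$$V(x)-r(x,v)\le\omega\,\Gamma(x',v)\le\omega\exp\{-\nu x'+\nu(\nu+1)v/2\}.$$
Choose $\nu=(\kappa^{-1/2}-1)/2$ and $\mu=(1-\kappa^{1/2})/2$. Both are positive, $\nu=\mu+\zeta$, and $\kappa\nu(\nu+1)=\mu(1-\mu)$. Hence
$$V(x)-r(x,\kappa t)\le\omega e^{-\zeta x_1}\exp\{-\mu|x|+\mu(1-\mu)t/2\}.$$
The process $\exp\{-\mu S(t)+\mu(1-\mu)t/2\}$ is a positive martingale of mean one under $P_1$. The same holds under $P_0$ with $S$ replaced by $-S$. By optional stopping, the right side of (6) is at most $\lambda\omega e^{-\zeta x_1}$. This is (2).

As $\alpha\to0$, we have $\lambda\sim2/\alpha$ and $\omega\sim a\alpha$. So the bound is $\alpha^{\zeta+o(1)}$.

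*Lower bound on the saving.* Let $\tau_k$ be the exit time of $S$ from $(-k,k)$, and put $T=2k/\sqrt\kappa$. Under a drift $u\in(0,\sqrt\kappa/2)$, the event $\{\tau_k\ge T\}$ has probability tending to one as $k\to\infty$. The log likelihood ratio of drift $1/2$ to drift $u$ at time $T$ is then $-(1/2-u)^2T/2+o_P(k)$. Changing measure and letting $u\uparrow\sqrt\kappa/2$ gives
$$P_0(\tau_k\ge T)=P_1(\tau_k\ge T)\ge e^{-\zeta k/2-o(k)},$$
where we used $\zeta=(1-\sqrt\kappa)^2/(2\sqrt\kappa)$. Also,
$$\Gamma(k,\kappa T)\ge(1-e^{-1})\,\Phi\Big(\frac{\kappa T/2-k-1}{\sqrt{\kappa T}}\Big)=e^{-\zeta k/2-o(k)}.$$
Since $\Gamma$ is nondecreasing in $v$, we obtain $\bar{\mathbb E}\,\Gamma(k,\kappa\tau_k)\ge e^{-\zeta k-o(k)}$.

Fix $\zeta'>\zeta$, and take $\varepsilon=e^{-\zeta'h}$ and $k=h-\varepsilon$. For small $\alpha$,
$$\bar{\mathbb E}\,r(S(\tau_k),\kappa\tau_k)\le r_0(k)(1-\varepsilon)\le\alpha e^{\varepsilon}(1-\varepsilon)\le\alpha .$$
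So $\tau_k$ is feasible, and $\eta(n_W-n^*)\ge H(h)-H(h-\varepsilon)\ge\varepsilon$. Let $\zeta'\downarrow\zeta$. ∎

### B.4 At and above the threshold

We split the log predicted error into a Brownian motion and a slowly changing term, as in Lai and Siegmund (1979). For the lower bound, we add a martingale and minimize along each path, as in Davis and Karatzas (1994). Optimality up to $o(1)$ for fully monitored tests goes back to Lorden (1977).

**Proof of Theorem 3.** Set
$$(c,s)=\Big(\frac12,\,1\Big)\ \text{in case (i)},\qquad (c,s)=\Big(\frac{(1+\kappa)^2}{8\kappa},\,\frac{1+\kappa}{2\kappa}\Big)\ \text{in case (ii)}.$$
Work under $P_1$, where $S(t)=t/2+B_t$ for a standard Brownian motion $B$. Define
$$F_t=-\log r(S(t),\kappa t),\qquad T_t=ct+sB_t,\qquad \xi_t=F_t-T_t .$$
Let $\mathcal M(y)=\Phi(-y)/\phi(y)$ be Mills' ratio. It is decreasing, and $\mathcal M(y)\sim1/y$ as $y\to\infty$. For $x\ge0$, put $w=(v/2+x)/\sqrt v$ and $w'=(v/2-x)/\sqrt v$. Since $w^2-w'^2=2x$,
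$$r(x,v)=(1-r_0)\,\phi(w)\{\mathcal M(w)+\mathcal M(w')\}=r_0\,\Phi(-w')\Big\{1+\frac{\mathcal M(w)}{\mathcal M(w')}\Big\}. \tag{7}$$

*Step 1: localization.* Let $t_0=a/c$ and $J=[t_0-a^{2/3},\,t_0+a^{2/3}]$. Define the event
$$\mathcal G=\{|B_t|\le\max(t,a)^{3/5}\text{ for all }t\ge0\}.$$
The reflection principle, applied on dyadic intervals, shows that $P_1(\mathcal G^c)$ decays faster than any power of $a$.

Uniformly in $t\le2t_0$, we have $-\log r(t/2,\kappa t)=ct+O(\log a)$. In case (ii), this follows from the first form of (7), because $w^2/2=ct$ and both $w$ and $w'$ are positive multiples of $\sqrt t$. In case (i), it follows from $r_0\Phi(-w')\le r\le r_0$, because $w'$ is bounded. By Lemma A.1(ii), on $\mathcal G$ and for $t\le2t_0$,
$$F_t=ct+O(a^{3/5}),\qquad T_t=ct+O(a^{3/5}). \tag{8}$$

Consequently, for large $a$ and on $\mathcal G$, we have $F_t\le a-ca^{2/3}/2$ to the left of $J$, and $F_t>a$ at its right endpoint. So $\tau^*\in J$. The definition of $\mathcal G$ also gives $T_t\ge a+ca^{2/3}/2$ everywhere to the right of $J$. Combining the bounds on the two sides,
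$$T_t+e^{a-F_t}\ge a+ca^{2/3}/2\qquad\text{for all }t\notin J. \tag{9}$$

*Step 2: the slowly changing term.* The estimates in this step are uniform on $\mathcal G$ and over $t\in J$. We evaluate $w$ and $w'$ at $(x,v)=(S(t),\kappa t)$.

In case (i), $w\sim\sqrt{2a}$ and $w'=O(a^{1/10})$, so $\mathcal M(w)/\mathcal M(w')\to0$. The second form of (7) gives
$$\xi_t=-\log\Phi\Big(\frac{B_t}{\sqrt{\kappa t}}-\frac{(\kappa-1)\sqrt t}{2\sqrt\kappa}\Big)+o(1).$$
Here $\kappa\to1$ and $(\kappa-1)\sqrt t/(2\sqrt\kappa)\to u$.

In case (ii), $w^2/2=T_t+B_t^2/(2\kappa t)$, $w\sim\sqrt{2a}$ and $w'/w\to(\kappa-1)/(\kappa+1)$. The first form of (7) gives
$$\xi_t=\frac{B_t^2}{2\kappa t}+\frac12\log(4\pi a)-\log\frac{2\kappa}{\kappa-1}+o(1).$$

Put $Z=B_{t_0}/\sqrt{t_0}$. In the two cases, define respectively
$$\xi=-\log\Phi(Z-u),\qquad \xi=\frac{Z^2}{2\kappa}+\frac12\log(4\pi a)-\log\frac{2\kappa}{\kappa-1}.$$
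By Doob's inequality, $\sup_{t\in J}|B_t/\sqrt t-Z|\to0$ in $L^2$. The derivatives of $y^2$ and $\log\Phi(y)$ grow at most linearly. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E_1\Big[\sup_{t\in J}|\xi_t-\xi|;\ \mathcal G\Big]\to0. \tag{10}$$

*Step 3: lower bound.* Let $\tau$ be feasible. Then $\bar{\mathbb E}e^{a-F_\tau}\le1$. Since $\mathbb E_1B_\tau=0$,
$$\mathbb E_1(c\tau+e^{a-F_\tau})\ge\mathbb E_1\inf_{t\ge0}(T_t+e^{a-F_t}).$$
Because $r$ is even in $x$, the same lower bound holds for $\mathbb E_0(c\tau+e^{a-F_\tau})$.

The inequality $e^y\ge1+y$ gives $T_t+e^{a-F_t}\ge a+1-\xi_t$. By (8) and (9), the infimum over all $t$ is therefore at least $a+1-\sup_J\xi_t$ on $\mathcal G$. Off $\mathcal G$ it is at least $\inf_tT_t$, whose negative has a fixed exponential law. Using (10) and the bound on $P_1(\mathcal G^c)$, we conclude that
$$c\,\bar{\mathbb E}\tau\ge a-\mathbb E\xi-o(1),$$
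uniformly over feasible $\tau$.

*Step 4: upper bound.* The time $\tau^*$ is bounded by a constant multiple of $a$, and $F_{\tau^*}=a$. By symmetry and optional stopping,
$$c\,\bar{\mathbb E}\tau^*=\mathbb E_1T_{\tau^*}=a-\mathbb E_1\xi_{\tau^*}.$$
The variable $\xi_{\tau^*}=a-T_{\tau^*}$ has $L^2$ norm $O(a)$, so $\mathcal G^c$ contributes $o(1)$. On $\mathcal G$ we have $\tau^*\in J$. Hence (10) gives $c\,\bar{\mathbb E}\tau^*=a-\mathbb E\xi+o(1)$.

*Step 5: evaluation.* We have shown that $c\,\eta\,n^*=a-\mathbb E\xi+o(1)$, and that $\tau^*$ attains this value.

In case (i), use $H(h)=2a+o(1)$. For $u=0$, the variable $\Phi(Z)$ is uniform, so $\mathbb E\xi=1$.

In case (ii), use $a=z_\alpha^2/2+\frac12\log(4\pi a)+o(1)$ to obtain
$$c\,\eta\,n^*=\frac{z_\alpha^2}{2}+\log\frac{2\kappa}{\kappa-1}-\frac1{2\kappa}+o(1).$$
Substituting $c\eta=\delta^2/(8R^2\sigma^2)$ and $\kappa=R^2/\rho^2$ gives the stated formula. ∎

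**Proof of Corollary 3.** The normal equation for the treatment coefficient gives
$$n(\hat\Delta_n^C-\Delta)=\sum_{i\le n}A_i\epsilon_i-(\hat\theta_n-\theta)\sum_{i\le n}A_i-(\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma)^T\sum_{i\le n}A_i\mathbf X_i .$$
The coefficient errors do not depend on $\Delta$, and they tend to zero almost surely. By Kolmogorov's maximal inequality, the last two terms are $o_P(1/\delta)$ uniformly over $1/\delta\le n\le k/\delta^2$, for any fixed $k$. The same argument applies to ANOVA. By Donsker's theorem, the two statistics in Lemma 1, indexed by $t=n\eta$, converge jointly to $(S,S+S')$.

The equation $r(0,\kappa t)=\alpha$ has a single, deterministic solution, so $S(\tau^*)\ne0$ almost surely. At such a point, $r$ is smooth and $\partial_xr\ne0$. The strong Markov property and the law of the iterated logarithm show that $r(S(t),\kappa t)$ takes values strictly below $\alpha$ immediately after $\tau^*$. The stopping time is therefore an almost surely continuous functional of the path.

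Finally, $S(\tau^*)+S'(\tau^*)$ has no atom at zero, and $\eta N$ is uniformly bounded. The continuous mapping theorem and bounded convergence complete the proof. ∎
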